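\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage[noadjust]{cite}

\theoremstyle{definition}
\newtheorem{lemma}{\normalfont\bfseries Lemma}
\newtheorem{theorem}{\normalfont\bfseries Theorem}
\newtheorem{assumption}{\normalfont\bfseries Assumption}
\newtheorem{definition}{\normalfont\bfseries Definition}
\newtheorem{corollary}{\normalfont\bfseries Corollary}
\newtheorem{remark}{\normalfont\bfseries Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
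\newcommand{\bk}{\mathbf{k}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bkappa}{\boldsymbol{\kappa}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\ReQU}{\operatorname{ReQU}}
\newcommand{\sat}{\operatorname{sat}}

\title{\LARGE \textbf{
Completeness of Activated Backstepping in the Plane \\
for Known Moving Obstacles, Connected Initial Regions, \\
and Unconstrained Inputs
}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines whether backstepping with control barrier functions (CBFs) loses anything by designing safety on a single integrator.
We consider unconstrained inputs, a compact connected region of initial positions, and known obstacles that may move, appear, vanish, merge, and split over an infinite horizon.
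In the plane, we prove that nothing is lost: if any finite-dimensional closed loop without jumps keeps the region collision-free, even one with memory or chatter, then an activated backstepping CBF certifies the region and yields a smooth controller.
The proof rests on a topological theorem: every continuous deformation of a compact connected planar set can be replaced by a smooth flow that keeps the set arbitrarily close to its deformed image at every instant.
In each dimension above two, we give an example where a valid CBF exists but no backstepping CBF does.
Finally, we show that the same planar criterion characterizes the existence of a CBF, with a safe set that is compact over finite horizons, for the kinematic bicycle model, including starts from standstill.
\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

Automated vehicles must avoid collisions in surroundings that change as they drive.
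Control barrier functions (CBFs)~\cite{ames2017} certify such behavior for a whole set of initial states at once.
A method for building CBFs is therefore judged by how much of what is achievable it can certify.

Position constraints on acceleration-controlled vehicles are handled by high-order CBFs~\cite{xiao2022}, rectified CBFs~\cite{ong2024}, and {\em backstepping}~\cite{taylor2022,cohen2024}, which also has a time-varying form~\cite{matias2026}.
Gacsi, Cohen, and Molnar~\cite{gacsi2025} recently enlarged the safe sets of backstepping through {\em activated backstepping CBFs (ABCs)}.
Both versions of backstepping start from a virtual controller for the single integrator.
This is a structural restriction.
Under a virtual controller, motions from different initial positions never meet, whereas a controller that uses velocity or memory may let them pass through each other.
Among moving obstacles, this freedom might allow safe behavior that backstepping cannot reproduce.
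Converse theorems~\cite{maghenem2023,mestres2024} do not settle the matter, because they build a barrier on the full state of a system already known to be safe.
The topological conditions in~\cite{kvalheim2022,desa2026} are necessary conditions only.

The main contribution of this paper is a proof that the restriction costs nothing in the plane.
We assume unconstrained inputs, obstacles known in advance, and a compact connected region of initial positions.
We place no regularity condition on the obstacles beyond closedness in space-time.
We show that an ABC certifies the region if and only if some finite-dimensional closed loop without jumps, for any vehicle model, is safe from it (Theorem~\ref{theo:complete}).
This equivalence fails in every higher dimension (Theorem~\ref{theo:space}).
We then obtain the same criterion for the kinematic bicycle model (Theorem~\ref{theo:bicycle}), without the assumption of nonzero speed made in~\cite{gacsi2025}.

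The key step, Theorem~\ref{theo:flow}, turns a deformation with self-crossings into one without them, while respecting a constraint at each instant.
The closest results known to us are topological.
Homotopic noncontractible simple closed curves on a surface are isotopic~\cite{epstein1966}, and Chambers and Liokumovich~\cite{chambers2014} convert homotopies of curves to isotopies while nearly preserving a bound on length.
These results do not prescribe where the curve lies at a given time.
Theorem~\ref{theo:flow} may be viewed as a time-preserving analogue of Dehn's lemma~\cite{papa1957}.

\section{BACKGROUND}
\label{sec:background}

\subsection{Control Barrier Functions}

Consider a smooth system with unconstrained input ${\bu \in \R^m}$:
\begin{equation}
    \dot{\bx} = \bff(\bx) + \bg(\bx)\bu,
    \label{eq:system}
\end{equation}
whose state includes a position ${\by \in \R^p}$.
The obstacles are described by a relatively open {\em free set} ${\F \subset [0,\infty) \times \R^p}$, which gives the constraint set ${\C = \{(t,\bx) : (t,\by) \in \F\}}$.
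A subscript $t$, as in $\F_t$, denotes the slice of a set at time $t$.
We call a set in space-time a {\em tube} if its part over each interval $[0,T]$ is compact.

\begin{definition}[cf.~\cite{ames2017,gacsi2025}]
A continuously differentiable function $h(t,\bx)$ is a {\em CBF} with {\em safe set} ${\S = \{h \geq 0\}}$ if, for some extended class-$\mathcal{K}$ function $\alpha$:
\begin{equation}
    \sup_{\bu \in \R^m} \dot{h}(t,\bx,\bu) > -\alpha\big(h(t,\bx)\big)
    \label{eq:CBF}
\end{equation}
holds on a neighborhood of $\S$, where ${\dot{h} = \partial_t h + L_{\bff}h + L_{\bg}h\,\bu}$.
\end{definition}

Inequality~\eqref{eq:CBF} is an open condition, and it holds wherever ${L_{\bg}h \neq \bzero}$.
Thus it suffices to check it at the points of $\S$ with ${L_{\bg}h = \bzero}$; cf.~\cite{jankovic2018}.
Given a CBF, a partition of unity yields a smooth controller with ${\dot{h} > -\alpha(h)}$ near $\S$~\cite[Prop.~1]{desa2026}.
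Solutions starting in $\S$ then remain there, and they exist for all time if $\S$ is a tube.

\subsection{Activated Backstepping}

Backstepping applies to the following systems.

\begin{assumption} \label{assum:reldeg}
The state is ${\bx = (\by,\dot{\by}) \in \R^{2p}}$, and $L_{\bg}L_{\bff}\by$ has rank $p$ everywhere.
\end{assumption}

Under Assumption~\ref{assum:reldeg}, smooth feedback can assign any acceleration, so we write ${\ddot{\by} = \bu}$ for these systems.

\begin{definition} \label{def:pair}
A {\em virtual pair} consists of a smooth function $\psi(t,\by)$ and a smooth vector field $\bkappa(t,\by)$ such that ${\{\psi \geq 0\}}$ is a tube contained in $\F$, on which:
\begin{equation}
    \partial_t \psi + \nabla\psi \cdot \bkappa > -\alpha(\psi)
    \label{eq:virtual}
\end{equation}
for some extended class-$\mathcal{K}$ function $\alpha$.
\end{definition}

The ABC of~\cite{gacsi2025} associated with a virtual pair is:
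\begin{equation}
    h = \psi - \frac{1}{2\mu}\ReQU(-s), \qquad
    s = \nabla\psi \cdot (\dot{\by} - \bkappa),
    \label{eq:ABC}
\end{equation}
where ${\mu > 0}$ and ${\ReQU(r) = \max\{r,0\}^2}$.
Standard backstepping subtracts ${\|\dot{\by}-\bkappa\|^2/(2\mu)}$ instead.
In both cases ${h \leq \psi}$, so ${\S \subset \C}$.
In~\cite{gacsi2025}, $\psi$ is a given time-invariant constraint function.
Here only $\F$ is given, and $\psi$ is designed together with $\bkappa$.

\subsection{Competing Controllers}

We compare backstepping with two classes of strategies for a compact set ${P \subset \F_0}$ of initial positions.

\begin{definition} \label{def:plan}
A {\em safe plan} from $P$ is a continuous map ${H : [0,\infty) \times P \to \R^p}$ with ${H(0,\ba) = \ba}$ and ${H(t,\ba) \in \F_t}$ for all $t$ and $\ba$.
\end{definition}

\begin{definition} \label{def:loop}
A {\em closed loop} is an inclusion ${\dot{\bz} \in G(t,\bz)}$ on a relatively open subset of ${[0,\infty) \times \R^k}$, for any $k$, where $G$ is upper semicontinuous with nonempty compact convex values.
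It comes with a continuous position map $\by(\bz)$ and a continuous initialization ${\bz_0 : P \to \R^k}$ satisfying ${\by(\bz_0(\ba)) = \ba}$.
It is {\em safe from $P$} if every maximal solution with ${\bz(0) \in \bz_0(P)}$ exists on $[0,\infty)$ and satisfies ${\by(\bz(t)) \in \F_t}$.
\end{definition}

The state $\bz$ may combine any vehicle model with the memory of a dynamic controller.
The set-valued dynamics cover discontinuous feedback whose solutions include sliding motions.
We use the following classical result.

\begin{lemma}[{\cite[Secs.~7--8]{filippov1988}}] \label{lemma:filippov}
Let a closed loop be safe from $P$, and let ${T > 0}$.
Its solutions from $\bz_0(P)$, restricted to $[0,T]$, form a compact set in the uniform norm.
For each ${\varepsilon > 0}$ there is ${\delta > 0}$ with the following property.
If a continuous vector field takes, at each $(t,\bz)$, a value in the convex hull of the values of $G$ on the $\delta$-ball about $(t,\bz)$, then each of its solutions from $\bz_0(P)$ exists on $[0,T]$ and is within $\varepsilon$ of a member of this compact set.
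\end{lemma}

\section{COMPLETENESS IN THE PLANE}
\label{sec:complete}

A region that surrounds obstacles can survive only if its loops can be carried along without being cut.
We will show that the surviving loops form a subgroup of a special form.
This form lets us move the region without self-crossings, and it reduces the infinite horizon to a finite one.

\subsection{Planar Domains}

A {\em domain} is a compact connected smooth surface ${\Sigma \subset \R^2}$ with the origin in its interior.
Its {\em holes} are the closures of the components of ${\R^2 \setminus \Sigma}$.
One hole is unbounded, and the others are discs.
The group ${\pi(\Sigma) = \pi_1(\Sigma,\bzero)}$ is free, with rank equal to the number of bounded holes.
{\em Filling} a bounded hole $E$ gives a surjection ${\pi(\Sigma) \to \pi(\Sigma \cup E)}$ whose kernel is normally generated by a loop around $E$.

For domains ${Q \subset \Sigma}$, we write $[Q]_\Sigma$ for the image of $\pi(Q)$ in $\pi(\Sigma)$.
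A domain ${A \subset \Sigma}$ is {\em essential} if each hole of $A$ contains a hole of $\Sigma$.
Equivalently, ${\pi(A) \to \pi(\Sigma)}$ is injective, and we then regard $\pi(A)$ as a subgroup.
An essential domain has at most as many holes as $\Sigma$, with equality exactly when ${\pi(A) = \pi(\Sigma)}$.
Any domain ${Q \subset \Sigma}$ becomes an essential domain $Q^+$ after filling those of its holes that lie in $\Sigma$, and ${\pi(Q^+) = [Q]_\Sigma}$.

An {\em isotopy of $\Sigma$} is a smooth family $\Phi_\tau$, ${\tau \in [0,1]}$, of diffeomorphisms of $\R^2$ that starts at the identity and is compactly supported in $\intr\Sigma$.
Any smooth path in $\intr\Sigma$ is the track of a point under an isotopy supported near the path.
An isotopy is {\em based} if it fixes the origin throughout.
In this case it acts trivially on $\pi(\Sigma)$.
If the origin traces a contractible loop, the isotopy can be made based without changing $\Phi_1$, because evaluation at the origin is a fibration~\cite[Sec.~4.2]{farb2012}.

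The next lemma is a based version of the classical intersection of subsurfaces; cf.~\cite{boyer2005}.

\begin{lemma} \label{lemma:intersection}
Let $A$ and $B$ be essential in $\Sigma$.

(a) There is an essential domain ${I \subset \intr A}$ with ${\pi(I) = \pi(A) \cap \pi(B)}$ that a based isotopy of $\Sigma$ carries into $\intr B$.

(b) Every domain ${Q \subset \intr\Sigma}$ with ${[Q]_\Sigma \subset \pi(B)}$ is carried into $\intr B$ by a based isotopy of $\Sigma$.
\end{lemma}

\begin{proof}
(a) Let ${J = \pi(A) \cap \pi(B)}$.
If $J$ is trivial, take a small disc for $I$.
Otherwise, $A$ is not a disc, so its boundary curves are noncontractible in $\Sigma$.
Shrinking $A$ and $B$ slightly, we assume that they lie in $\intr\Sigma$.

Within each hole of $B$, join the holes of $\Sigma$ in a chain by disjoint proper arcs of $\Sigma$ that miss $B$.
The complement $U$ of these arcs in $\intr\Sigma$ is $B$ with open collars attached.
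Choose an isotopy $\Psi$ of $\Sigma$, not necessarily based, such that the boundary of ${A' = \Psi_1(A)}$ meets the arcs transversely in the fewest points.
By the bigon criterion~\cite[Sec.~1.2]{farb2012}, in the universal cover of $\Sigma$ each lifted arc meets each lifted boundary curve of $A'$ at most once.

Let $\tilde{A}$ and $\tilde{U}$ be the lifts of $A$ and $U$ that contain the base point $\tilde{\bzero}$.
Let ${\tilde{A}' = \tilde{\Psi}_1(\tilde{A})}$, where $\tilde{\Psi}$ is the lifted isotopy.
Lifted isotopies commute with deck transformations, so the stabilizers of $\tilde{A}'$ and $\tilde{U}$ are $\pi(A)$ and $\pi(B)$.
Every lifted arc and every lifted boundary curve separates the cover.

The set ${\tilde{A}' \cap \tilde{U}}$ is nonempty.
Otherwise, a unique lifted arc on the frontier of $\tilde{U}$ would separate $\tilde{U}$ from $\tilde{A}'$.
The group $J$ would preserve this compact arc, and would be trivial.

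The set ${\tilde{A}' \cap \tilde{U}}$ is also connected.
A lifted arc that leaves $\tilde{A}'$ could return only through the same boundary curve, so it meets $\tilde{A}'$ in at most one segment.
A path in $\tilde{A}'$ that leaves $\tilde{U}$ through a lifted arc must return through the same arc, and it can be shortcut alongside that segment.

Therefore ${\tilde{A}' \cap \tilde{U}}$, whose stabilizer is $J$, covers one piece of $A'$ cut along the arcs.
Cutting along proper arcs is injective on fundamental groups, so this piece has group $J$.
Let ${Y \subset U \cap \intr A'}$ be a slightly smaller compact copy of the piece, and let ${\tilde{\bz} \in \tilde{A}' \cap \tilde{U}}$ lie over a point ${\bz \in \intr Y}$.

Choose an isotopy $\Theta$ of $A$ whose lift drags $\tilde{\bzero}$ to $\tilde{\Psi}_1^{-1}(\tilde{\bz})$.
Then ${I = (\Psi_1\Theta_1)^{-1}(Y)}$ is an essential domain in $\intr A$ with ${\pi(I) = J}$.
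Perform $\Theta$, then $\Psi$, and then an isotopy supported in $U$ whose lift drags $\tilde{\bz}$ to $\tilde{\bzero}$.
The origin traces a contractible loop, so the result can be made based.
It carries $I$ into $U$, and compressing the collars carries $I$ into $\intr B$.

(b) Apply (a) to ${A = Q^+}$, which lies in $\intr\Sigma$.
Then ${\pi(I) = \pi(A)}$, so ${A \setminus \intr I}$ consists of annuli.
A based isotopy first shrinks $A$ into $I$, and (a) carries it into $\intr B$.
\end{proof}

\subsection{Layered Subgroups}

We now describe the constraints that future obstacles impose on present loops.
A loop must stay clear of certain clusters of holes.
One cluster then vanishes, after which the loop faces a constraint of the same kind.

\begin{definition} \label{def:layered}
A subgroup ${V \subset \pi(\Sigma)}$ is {\em layered} if there is an essential domain ${A \subset \Sigma}$ such that either:

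1) ${V = \pi(A)}$, or

2) $V$ is the preimage, under ${\pi(A) \to \pi(A \cup E)}$, of a layered subgroup ${\hat{V} \subset \pi(A \cup E)}$, where $E$ is a bounded hole of $A$.

We say that $A$ {\em presents} $V$.
\end{definition}

The recursion terminates because ${A \cup E}$ has fewer holes than $\Sigma$.
The definition is invariant under diffeomorphisms of the plane that fix the origin, and it has two direct consequences:
\begin{itemize}
\item[(L1)] A layered subgroup of an essential domain in $\Sigma$ is layered in $\Sigma$.
\item[(L2)] The preimage of a layered subgroup under the filling of holes is layered.
\end{itemize}

\begin{lemma} \label{lemma:preimage}
Let ${\Lambda \subset \Sigma}$ be domains.
The preimage in $\pi(\Lambda)$ of a layered subgroup ${V \subset \pi(\Sigma)}$ is layered.
\end{lemma}

\begin{proof}
We use induction on the number of holes of $\Sigma$.
By (L2), we may replace $\Lambda$ with $\Lambda^+$ and assume that it is essential.
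Let $A$ present $V$.
Lemma~\ref{lemma:intersection}(a) gives an essential ${I \subset \Lambda}$ with ${\pi(I) = \pi(\Lambda) \cap \pi(A)}$, and a based isotopy $\Phi$ with ${\Phi_1(I) \subset A}$.
The domain $\Phi_1^{-1}(A)$ presents the same subgroup $V$, so we may assume that ${I \subset A}$.

The preimage in question is ${V \cap \pi(\Lambda) = V \cap \pi(I)}$.
In case 1) of Definition~\ref{def:layered}, it equals $\pi(I)$.
In case 2), it is the preimage of $\hat{V}$ under the inclusion ${I \subset A \cup E}$, which is layered by induction.
In both cases, (L1) finishes the proof.
\end{proof}

The following lemma is the core of the argument.
It says that if the loops of a region can individually be placed as the future requires, then so can the region itself.

\begin{lemma} \label{lemma:lifting}
Let ${\Lambda \subset \Sigma}$ be domains, let ${W \subset \pi(\Lambda)}$ be layered, and let $V$ be its image in $\pi(\Sigma)$.
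Then $V$ is layered.
Moreover, every domain ${Q \subset \intr\Sigma}$ with ${[Q]_\Sigma \subset V}$ is carried by a based isotopy of $\Sigma$ to a domain ${Q' \subset \intr\Lambda}$ with ${[Q']_\Lambda \subset W}$.
\end{lemma}

\begin{proof}
If $\Lambda$ is essential, the claims follow from (L1), Lemma~\ref{lemma:intersection}(b), and the injectivity of ${\pi(\Lambda) \to \pi(\Sigma)}$.

In general, we use induction on the number of holes of $\Lambda$.
It suffices to prove the claims with $\Lambda$ replaced by a domain that presents $W$, which does not increase this number.
Thus we assume that $\Lambda$ itself presents $W$, and that it is not essential.
Let $D$ be a hole of $\Lambda$ that lies in $\Sigma$.
The claims are preserved under composition of inclusions, and they hold for ${\Lambda \cup D \subset \Sigma}$ by induction.
It remains to treat ${\Sigma = \Lambda \cup D}$.
Let ${q : \pi(\Lambda) \to \pi(\Sigma)}$ be the filling map.

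Suppose first that ${W = \pi(\Lambda)}$, or that $W$ is presented by filling the same hole $D$.
Then $V$ is layered and ${W = q^{-1}(V)}$, so any based isotopy that moves $Q$ off $D$ will do.
To obtain one, move the disc $D$ into ${\intr\Sigma \setminus Q}$ while fixing the origin, and invert this isotopy.

Suppose now that $W$ is presented by filling a hole ${E \neq D}$.
Put ${\hat{\Lambda} = \Lambda \cup E}$ and ${\hat{\Sigma} = \Sigma \cup E}$.
The filling maps form a commutative square:
\begin{equation}
\begin{array}{ccc}
    \pi(\Lambda) & \xrightarrow{\ q\ } & \pi(\Sigma) \\
    {\scriptstyle c}\big\downarrow & & \big\downarrow{\scriptstyle c'} \\
    \pi(\hat{\Lambda}) & \xrightarrow{\ \hat{q}\ } & \pi(\hat{\Sigma}),
\end{array}
\end{equation}
and ${W = c^{-1}(\hat{W})}$ with $\hat{W}$ layered.
We have ${\ker c' = q(\ker c) \subset V}$ and ${c'(V) = \hat{q}(\hat{W})}$.
Hence:
\begin{equation}
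    V = (c')^{-1}\big(\hat{q}(\hat{W})\big).
    \label{eq:square}
\end{equation}
Since $\hat{\Lambda}$ has fewer holes than $\Lambda$, the subgroup $\hat{q}(\hat{W})$ is layered by induction.
By (L2), so is $V$.

Next, let ${Q \subset \intr\Sigma}$ satisfy ${[Q]_\Sigma \subset V}$.
By~\eqref{eq:square} and induction, there is a based isotopy $\Phi$ of $\hat{\Sigma}$ such that:
\begin{equation}
    \Phi_1(Q) \subset \intr\hat{\Lambda}, \qquad
    [\Phi_1(Q)]_{\hat{\Lambda}} \subset \hat{W}.
    \label{eq:filled}
\end{equation}
This isotopy may sweep $Q$ across $E$.
To repair it, we follow the motion of $D$ relative to $Q$.
Fix ${\bd \in \intr D}$ and let ${\gamma(\tau) = \Phi_\tau^{-1}(\bd)}$.
This path avoids the origin and ends outside $Q$.

We can arrange that $\gamma$ avoids $E$.
Being smooth, it misses a small closed disc ${E_0 \subset \intr E}$.
Take a based isotopy of $\hat{\Lambda}$, supported near $E$ and away from $Q$, whose end map $\rho$ sends $E_0$ onto $E$.
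Replacing $\Phi_\tau$ with ${\rho\,\Phi_\tau\rho^{-1}}$ replaces $\Phi_1(Q)$ with $\rho(\Phi_1(Q))$, which preserves~\eqref{eq:filled}.
It replaces $\gamma$ with ${\rho \circ \gamma}$, which misses $E$.

Now $\gamma$ lies in ${\intr\Sigma \setminus \{\bzero\}}$, so there is a based isotopy $\Psi$ of $\Sigma$ with ${\Psi_\tau^{-1}(\bd) = \gamma(\tau)}$.
The isotopy $\Phi_\tau\Psi_\tau^{-1}$ of $\hat{\Sigma}$ fixes both $\bzero$ and $\bd$, and it carries $\Psi_1(Q)$ to $\Phi_1(Q)$.
These two domains therefore miss $\bd$ and have the same image in ${\pi_1(\hat{\Sigma} \setminus \{\bd\},\bzero) \cong \pi(\hat{\Lambda})}$.
Finally, push $\Psi_1(Q)$ radially out of $D$ by a based isotopy of $\Sigma$ that fixes $\bd$.
This leaves that image unchanged.
The resulting domain ${Q' \subset \intr\Lambda}$ satisfies ${c([Q']_\Lambda) \subset \hat{W}}$, that is, ${[Q']_\Lambda \subset W}$.
\end{proof}

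\begin{lemma} \label{lemma:chain}
Every decreasing sequence ${V_1 \supset V_2 \supset \cdots}$ of layered subgroups of $\pi(\Sigma)$ is eventually constant.
\end{lemma}

\begin{proof}
We use induction on the number of holes of $\Sigma$.
With one hole, the group is trivial.
If some $V_j$ is presented by a domain $A$ with fewer holes than $\Sigma$, then all later terms lie in $\pi(A)$.
They are layered in $A$ by Lemma~\ref{lemma:preimage}, and induction applies.

Otherwise, each hole of each presenting domain contains exactly one hole of $\Sigma$.
Then every $V_j$ contains the kernel of ${\pi(\Sigma) \to \pi(\Sigma \cup E)}$ for some bounded hole $E$ of $\Sigma$.
One hole occurs infinitely often, so its kernel lies in every $V_j$.
The images of the $V_j$ in ${\pi(\Sigma \cup E)}$ are layered by Lemma~\ref{lemma:lifting}, and they stabilize by induction.
Each $V_j$ is the preimage of its image, so the $V_j$ stabilize too.
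\end{proof}

\subsection{Construction of the Virtual Controller}

To treat plans and closed loops together, we extract what they have in common.

\begin{definition} \label{def:funnel}
A {\em funnel} from $P$ is a tube ${\Z \subset \F}$ together with a continuous path ${\bb(t) \in \Z_t}$, starting at a point ${\ba_0 \in P}$, with the following property.
For all ${T,\varepsilon > 0}$ there is a continuous map ${H : [0,T] \times P \to \R^2}$ with ${H(0,\ba) = \ba}$ and:
\begin{equation}
    \operatorname{dist}\big(H(t,\ba),\Z_t\big) \leq \varepsilon, \quad
    \|H(t,\ba_0) - \bb(t)\| \leq \varepsilon.
\end{equation}
\end{definition}

\begin{theorem} \label{theo:flow}
\textit{
Let ${p = 2}$, let $\F$ be relatively open, and let ${P \subset \F_0}$ be compact and connected.
If there is a funnel from $P$, then there are a compact smooth surface $Q$ with ${P \subset \intr Q}$ and a smooth family of diffeomorphisms $\Phi_t$ of $\R^2$, starting at the identity, such that:
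\begin{equation}
    \Phi_t(Q) \subset \F_t, \quad \forall t \geq 0.
\end{equation}
The velocity field ${\bkappa(t,\cdot) = (\partial_t\Phi_t) \circ \Phi_t^{-1}}$ is bounded over each finite time interval.
}
\end{theorem}

\begin{proof}
We first work in the coordinate ${\by - \bb(t)}$.
This change is a homeomorphism of space-time, so $\F$ remains open and $\Z$ remains a tube.
Now ${\ba_0 = \bzero}$ and ${\bzero \in \Z_t}$.
Subtracting $H(t,\bzero)$ from the maps in Definition~\ref{def:funnel} at most doubles $\varepsilon$, so we may require ${H(t,\bzero) = \bzero}$.

We begin by discretizing time.
Over each finite horizon, $\Z$ has positive distance from the complement of $\F$.
Hence there are times ${0 = t_0 < t_1 < \cdots}$ tending to infinity and compact smooth surfaces $\Sigma_i'$ such that:
\begin{equation}
    \Z_t \subset \intr\Sigma_i' \subset \Sigma_i' \subset \F_t,
    \quad \forall t \in [t_i,t_{i+1}].
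    \label{eq:slabs}
\end{equation}
Choose compact smooth surfaces ${\Lambda_i' \subset \Sigma_i' \cap \Sigma_{i+1}'}$ that contain $\Z_{t_{i+1}}$ in their interiors.
Let $\Sigma_i$ and $\Lambda_i$ be the components that contain the origin.
The inclusions of these domains induce:
\begin{equation}
    \pi(\Sigma_i) \xleftarrow{\ \ell_i\ } \pi(\Lambda_i) \xrightarrow{\ r_i\ } \pi(\Sigma_{i+1}).
\end{equation}

Next, we identify the loops that survive until $t_N$:
\begin{equation}
    V_N^N = \pi(\Sigma_N), \quad
    V_i^N = \ell_i\big(r_i^{-1}(V_{i+1}^N)\big) \ \text{ for } i < N.
\end{equation}
These subgroups are layered by Lemmas~\ref{lemma:preimage} and~\ref{lemma:lifting}.
For fixed $i$ they decrease with $N$, so by Lemma~\ref{lemma:chain} they eventually equal a layered subgroup $V_i$.
Taking $N$ large enough for both $i$ and ${i+1}$ gives:
\begin{equation}
    V_i = \ell_i(W_i), \qquad W_i = r_i^{-1}(V_{i+1}),
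    \label{eq:recursion}
\end{equation}
where $W_i$ is layered.

We now find $Q$.
Fix ${N \geq 1}$ with ${V_0 = V_0^N}$, and take a map $H$ from Definition~\ref{def:funnel} with ${T = t_N}$.
Since $P$ is connected and ${H(t,\bzero) = \bzero}$, a small enough $\varepsilon$ ensures, for all ${i < N}$:
\begin{equation}
\begin{aligned}
    H\big([t_i,t_{i+1}] \times P\big) & \subset \intr\Sigma_i, \\
    H\big(\{t_{i+1}\} \times P\big) & \subset \intr\Lambda_i.
\end{aligned}
    \label{eq:inside}
\end{equation}
By the Tietze theorem, extend $H$ to ${[0,t_N] \times \R^2}$ so that $H(0,\cdot)$ is the identity.
By compactness,~\eqref{eq:inside} remains true with $P$ replaced by a small enough domain $Q$ that contains $P$ in its interior.
On $Q$, the maps $H(t_i,\cdot)$ and $H(t_{i+1},\cdot)$ are homotopic in $\Sigma_i$ relative to the origin, and the latter takes values in $\Lambda_i$.
Downward induction from ${i = N}$ shows that $H(t_i,\cdot)$ sends $\pi(Q)$ into $V_i^N$.
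In particular, ${[Q]_{\Sigma_0} \subset V_0}$.

We then move $Q$ forward, starting from ${Q_0 = Q}$.
Suppose that ${Q_i \subset \intr\Sigma_i}$ and ${[Q_i]_{\Sigma_i} \subset V_i}$.
By~\eqref{eq:recursion} and Lemma~\ref{lemma:lifting}, a based isotopy of $\Sigma_i$ carries $Q_i$ to a domain ${Q_{i+1} \subset \intr\Lambda_i}$ with ${[Q_{i+1}]_{\Lambda_i} \subset W_i}$.
Thus ${[Q_{i+1}]_{\Sigma_{i+1}} \subset V_{i+1}}$, and the construction continues indefinitely.
Run the $i$th isotopy during $[t_i,t_{i+1}]$, keeping it stationary near both ends.
This gives a smooth family $\Phi_t'$ with ${\Phi_t'(Q) \subset \F_t}$ by~\eqref{eq:slabs}.

Finally, we return to the original coordinates by setting ${\Phi_t(\by) = \Phi_t'(\by - \ba_0) + \tilde{\bb}(t)}$ and translating $Q$ by $\ba_0$.
Here $\tilde{\bb}$ is a smooth approximation of $\bb$ with ${\tilde{\bb}(0) = \ba_0}$.
The track of $Q$ is a tube in an open set, so it stays in $\F$ if the time-dependent approximation error is small enough.
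Over a finite horizon, $\Phi_t$ is a translation outside a compact set, so $\bkappa$ is bounded.
\end{proof}

\begin{corollary}
\textit{
Let ${P \subset \R^2}$ be compact and connected, let ${H : [0,\infty) \times P \to \R^2}$ be continuous with ${H(0,\ba) = \ba}$, and let ${\varepsilon > 0}$.
Then a smooth time-varying flow $\Phi_t$ keeps $\Phi_t(P)$ in the $\varepsilon$-neighborhood of $H(t,P)$ for all ${t \geq 0}$.
}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{theo:flow} with these neighborhoods as $\F_t$, with ${\Z_t = H(t,P)}$, and with ${\bb = H(\cdot,\ba_0)}$.
\end{proof}

We are ready to state the main result.

\begin{theorem} \label{theo:complete}
\textit{
Consider system~\eqref{eq:system} with unconstrained inputs, satisfying Assumption~\ref{assum:reldeg} with ${p = 2}$.
Let $\F$ be relatively open, and let ${P \subset \F_0}$ be nonempty, compact, and connected.
The following are equivalent.
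\begin{itemize}
\item[(i)] Some closed loop as in Definition~\ref{def:loop} is safe from $P$.
\item[(ii)] There is a safe plan from $P$.
\item[(iii)] There is a virtual pair with ${\psi(0,\cdot) \geq 0}$ on $P$.
\item[(iv)] For every ${R \geq 0}$, there is an ABC~\eqref{eq:ABC} that is a CBF for~\eqref{eq:system} and satisfies:
\begin{equation}
    \{0\} \times P \times \{\|\dot{\by}\| \leq R\} \subset \S \subset \C.
    \label{eq:contain}
\end{equation}
\end{itemize}
In (iv), the ABC can be chosen to admit a smooth controller that keeps $\S$ invariant, with solutions defined for all time.
}
\end{theorem}

\begin{proof}
Since ${h \leq \psi}$, (iv) implies (iii).
Under (iii), solutions of ${\dot{\by} = \bkappa}$ from $P$ stay in the tube ${\{\psi \geq 0\}}$ by~\eqref{eq:virtual}, which gives (i) and (ii).
It remains to derive (iv) from either of these.

First, we obtain a funnel.
Fix ${\ba_0 \in P}$.
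Under (ii), take ${\Z_t = H(t,P)}$ and ${\bb = H(\cdot,\ba_0)}$.
Under (i), let $\Z_t$ be the set of positions reached at time $t$.
This is a tube in $\F$ by Lemma~\ref{lemma:filippov}.
Averaging values of $G$ with a fine partition of unity gives smooth vector fields to which that lemma applies.
Their flows yield continuous maps ${H_j : [0,j] \times P \to \R^2}$ with ${H_j(0,\ba) = \ba}$, each of whose paths is within $1/j$ of the position along a true solution.
By compactness and a diagonal argument, a subsequence of the true solutions associated with $\ba_0$ converges on every finite interval.
The position along the limit serves as $\bb$.

Next, take $Q$, $\Phi_t$, and $\bkappa$ from Theorem~\ref{theo:flow}.
Scaling a defining function of $Q$, we choose a smooth $\varphi_0$ such that ${Q = \{\varphi_0 \geq 0\}}$, ${\varphi_0 > 4}$ on $P$, and ${\nabla\varphi_0 \neq \bzero}$ wherever ${0 \leq \varphi_0 \leq 4}$.
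Define:
\begin{equation}
    \varphi(t,\by) = \varphi_0\big(\Phi_t^{-1}(\by)\big), \qquad
    \psi = \varphi - e^{-t}.
    \label{eq:psi}
\end{equation}
Then ${\{\psi \geq 0\}}$ is a tube in $\F$ and ${\partial_t\psi + \nabla\psi \cdot \bkappa = e^{-t}}$, so $(\psi,\bkappa)$ is a virtual pair.
On the leftmost set in~\eqref{eq:contain}, we have ${\psi > 3}$ and $s$ is bounded.
Thus~\eqref{eq:contain} holds for large $\mu$.

Finally, we exhibit the controller.
With ${\bw = \dot{\by} - \bkappa}$ and ${r = (\partial_t\nabla\psi + \nabla^2\psi\,\dot{\by}) \cdot \bw}$, let:
\begin{equation}
    \bu = \partial_t\bkappa + \frac{\partial\bkappa}{\partial\by}\dot{\by} - K\bw, \quad
    K = 1 + \frac{e^{t}(\mu - r)^2}{2\mu}.
    \label{eq:controller}
\end{equation}
This smooth controller gives ${\dot{\bw} = -K\bw}$ and ${\dot{s} = r - Ks}$, while ${\dot{\psi} = e^{-t} + s}$.
If ${s \geq 0}$, then ${\dot{h} = \dot{\psi} > 0}$.
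If ${s < 0}$, then:
\begin{equation}
\begin{aligned}
    \dot{h} & = e^{-t} + \frac{(\mu - r)s + Ks^2}{\mu} \\
    & \geq e^{-t} - \frac{(\mu - r)^2}{4\mu K} \geq \frac{e^{-t}}{2}.
\end{aligned}
\end{equation}
Hence~\eqref{eq:CBF} holds on $\S$, and $\S$ is invariant.
Since $\|\bw\|$ does not increase and $\bkappa$ is bounded over finite horizons, solutions exist for all time.
\end{proof}

\begin{remark} \label{rem:scope}
If $P$ lies in an obstacle-free disc, then a single safe path suffices, since $P$ can be contracted toward it.
The substance of Theorem~\ref{theo:complete} concerns regions that surround obstacles, as a large safe set typically does.
The constructed pair depends on the future of $\F$, and it can also be used for standard backstepping.
Controllers that make a discrete choice are outside Definition~\ref{def:loop}, and they can do more.
For example, let $P$ be the core circle of an annulus in which a gate closes at ${t = 1}$.
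Each point can escape to one side of the gate, but the winding number rules out (ii).
\end{remark}

\subsection{Illustrative Example in Higher Dimensions}

Let ${p \geq 3}$, and let ${M \subset \R^p}$ be the open unit neighborhood of a circle of radius two.
This ring-shaped tunnel has an angle coordinate $\theta$ and transverse coordinates ${\bz = (z_1,\bz') \in \R \times \R^{p-2}}$ with ${\|\bz\| < 1}$.
A gate closes at time one:
\begin{equation}
    \F = \big\{(t,\by) : \by \in M, \text{ and } t < 1 \text{ or } \theta \neq \pi \big\}.
    \label{eq:tunnel}
\end{equation}
In the universal cover, where ${\theta \in \R}$, let $\sigma$ denote the shift by $2\pi$.
With ${\varrho = 1/4}$, define:
\begin{equation}
\begin{aligned}
    C_1 & = \{(\theta - \varrho)^2 + z_1^2 = \varrho^2,\ \bz' = \bzero\}, \\
    C_2 & = \{\theta^2 + \|\bz'\|^2 = \varrho^2,\ z_1 = 0\}, \\
    C_3 & = \{2\varrho \leq \theta \leq 2\pi - \varrho,\ \bz = \bzero\}.
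\end{aligned}
\end{equation}
The circle $C_1$ crosses the flat ball bounded by the sphere $C_2$ exactly once, so their linking number is $\pm 1$.
The connected set ${\tilde{P} = C_1 \cup C_3 \cup \sigma(C_2)}$ projects injectively onto a set ${P \subset M}$.
It is a chain that runs around the tunnel and hooks onto itself.

\begin{theorem} \label{theo:space}
\textit{
For each ${p \geq 3}$, consider ${\ddot{\by} = \bu}$ with unconstrained inputs, the free set~\eqref{eq:tunnel}, and the compact connected set $P$ above.
There is a smooth CBF whose safe set is a tube with ${\{0\} \times P \times \{\bzero\} \subset \S \subset \C}$.
However, no virtual pair has ${\psi(0,\cdot) \geq 0}$ on $P$.
Hence no standard or activated backstepping CBF certifies these initial states.
}
\end{theorem}

\begin{proof}
Suppose that such a pair exists.
The flow of $\bkappa$ keeps $P$ in $\F$ and is injective at each time.
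Lift it to a deformation $\tilde{H}_t$ of $\tilde{P}$.
The sets $\tilde{H}_t(C_1)$ and $\sigma^{-1}\tilde{H}_t(\sigma(C_2))$ have disjoint projections, so they remain disjoint and keep linking number $\pm 1$.
At ${t = 1}$, the connected set $\tilde{H}_1(\tilde{P})$ lies between two consecutive hyperplanes ${\theta \in \pi + 2\pi\mathbb{Z}}$.
One of these hyperplanes then separates the two linked sets, which is a contradiction.

We now construct the CBF.
Let $O$ be an open neighborhood of $\tilde{P}$ that projects injectively and on which ${-1 < \theta < 8}$.
Choose a smooth even function $\lambda$ with ${\lambda(0) = 1}$, ${\dot{\lambda} < 0}$ on $(0,1/2)$, and ${\lambda = 1/4}$ for ${t \geq 1/2}$.
For ${(\theta,\bz) \in O}$, let $Y(t,\theta,\bz)$ be the projection of $(\lambda(t)\theta,\bz)$ to $M$.
These motions start at rest, and for ${t \geq 1/2}$ they are at rest away from the gate.

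The map ${(t,\theta,\bz) \mapsto (t,Y,\dot{Y})}$ is an immersion, and it is injective.
Indeed, for ${t = 0}$ and ${|t| \geq 1/2}$, the position determines $(\theta,\bz)$.
At other times, the position determines $\bz$ and the angular velocity $\dot{\lambda}\theta$ determines $\theta$.
The map is thus an embedding near ${[0,1] \times \tilde{P}}$.
Hence there is a smooth compactly supported $\bk(t,\by,\dot{\by})$, vanishing for ${t \geq 1}$, that equals ${\ddot{Y} + \dot{Y}}$ along the motions from $\tilde{P}$.
The controller ${\bu = \bk - \dot{\by}}$ reproduces these motions and has a complete flow $\Psi_t$.

For ${t \geq 1}$, every solution satisfies ${\|\by(t) - \by(1)\| \leq \|\dot{\by}(1)\|}$.
Therefore all solutions from some neighborhood of ${P \times \{\bzero\}}$ remain in $\C$.
Take a smooth proper function ${\nu \geq 0}$ that vanishes exactly on ${P \times \{\bzero\}}$, and ${\delta > 0}$ such that ${\{\nu \leq 2\delta\}}$ lies in this neighborhood.
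Then:
\begin{equation}
    h(t,\bx) = \delta(2 - e^{-t}) - \nu\big(\Psi_t^{-1}(\bx)\big)
\end{equation}
has the required safe set, and ${\dot{h} = \delta e^{-t} > 0}$ under this controller.
\end{proof}

Here the velocity tells apart the two ends of the chain while they pass through each other.
By Theorem~\ref{theo:complete}, this use of velocity is never needed for a connected planar region.

\section{APPLICATION TO THE KINEMATIC BICYCLE}
\label{sec:application}

We return to the plane and consider the vehicle model used in~\cite{gacsi2025}:
\begin{equation}
    \dot{\by} = v\,\be, \qquad
    \dot{\vartheta} = \frac{v}{L}u_1, \qquad
    \dot{v} = u_2,
    \label{eq:bicycle}
\end{equation}
with yaw angle ${\vartheta \in \mathbb{S}^1}$, heading ${\be = (\cos\vartheta,\sin\vartheta)}$, speed ${v \in \R}$, wheelbase $L$, and unconstrained inputs.
The rank condition of Assumption~\ref{assum:reldeg} fails at ${v = 0}$.
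We avoid this singularity by activating on the speed and adding a small heading-dependent term.

With ${\be^\perp = (-\sin\vartheta,\cos\vartheta)}$ and a smooth field $\bn(t,\by)$ satisfying ${\|\bn\| \leq 1}$, this term and its derivative are:
\begin{equation}
    \beta = \frac{\bn \cdot \be^\perp}{2 - \bn \cdot \be}, \qquad
    \frac{\partial\beta}{\partial\vartheta} = \frac{\|\bn\|^2 - 2\,\bn \cdot \be}{(2 - \bn \cdot \be)^2}.
    \label{eq:beta}
\end{equation}
Note that ${|\beta| \leq 1}$.
If $\bn$ is the inward unit normal of a level set, then $\beta$ is stationary in $\vartheta$ only at headings that point inward.

\begin{theorem} \label{theo:bicycle}
\textit{
Let ${\F \subset [0,\infty) \times \R^2}$ be relatively open, let ${P \subset \F_0}$ be nonempty, compact, and connected, and let ${R \geq 0}$.
System~\eqref{eq:bicycle} with unconstrained inputs has a CBF whose safe set is a tube satisfying:
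\begin{equation}
    \{0\} \times P \times \mathbb{S}^1 \times [-R,R] \subset \S \subset \C
    \label{eq:contain_bicycle}
\end{equation}
if and only if there is a safe plan from $P$.
}
\end{theorem}

\begin{proof}
Such a CBF yields a smooth safe controller whose solutions exist for all time.
Those starting with ${\vartheta = 0}$ and ${v = 0}$ form a safe plan.

Conversely, a safe plan gives the function $\varphi$ in~\eqref{eq:psi}.
Its gradient does not vanish on the tube ${\N = \{0 \leq \varphi \leq 4\}}$.
Using a cutoff function, choose $\bn$ with ${\bn = \nabla\varphi/\|\nabla\varphi\|}$ on $\N$.
Let $\sat$ be a smooth function with ${\sat(0) = 0}$ that has positive derivative on $(-\infty,1)$ and is constant on $[1,\infty)$.
We take ${h = \sat(h_0)}$, where:
\begin{equation}
\begin{aligned}
    h_0 = {} & \varphi - \varepsilon(t)(1 + \beta) - \chi(t) \\
    & - \ReQU\big(v_-(t) - v\big) - \ReQU\big(v - v_+(t)\big).
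\end{aligned}
    \label{eq:bicycleCBF}
\end{equation}

First, we select the smooth functions of time in~\eqref{eq:bicycleCBF}.
Because $\N$ is a tube, we can successively choose ${\varepsilon(t) \in (0,1]}$, ${\omega(t) > 0}$, and ${v_0(t) > 0}$ so that, on $\N$ and for all $\vartheta$:
\begin{equation}
\begin{gathered}
    \varepsilon\|\nabla\beta\| \leq \tfrac{1}{4}\|\nabla\varphi\|, \\
    \big|\partial_t\big(\varphi - \varepsilon(1 + \beta)\big)\big| \leq \omega < \tfrac{1}{4}v_0\|\nabla\varphi\|.
\end{gathered}
    \label{eq:bounds}
\end{equation}
Let $c_0$ be the maximum of ${R\|\nabla\varphi\| + \omega}$ on ${\N \cap \{t \leq 1\}}$, and let ${t_* = 1/(2c_0 + 2)}$.
Choose a nonincreasing ${\chi(t) \in [0,1]}$ with ${\dot{\chi} = -(c_0 + 1)}$ on $[0,t_*]$.
Choose ${v_- \geq -R}$ with ${v_-(0) = -R}$ and ${v_- = v_0}$ for ${t \geq t_*}$, and choose ${v_+ > \max\{v_-,R\}}$.

Since ${h_0 \leq \varphi}$, we have ${\S \subset \C}$.
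The two ReQU terms bound the speed on $\S$ over finite horizons, so $\S$ is a tube.
On the leftmost set in~\eqref{eq:contain_bicycle}, these terms vanish and ${h_0 \geq \varphi - 3 > 1}$.
This proves~\eqref{eq:contain_bicycle}.

We now verify~\eqref{eq:CBF} on $\S$.
Where ${h_0 \geq 1}$, we have ${\dot{h} = 0 > -\alpha(h)}$.
Suppose that ${0 \leq h_0 < 1}$ and ${L_{\bg}h = \bzero}$.
The coefficient of $u_2$ vanishes only if ${v_- \leq v \leq v_+}$.
Then both ReQU terms and their derivatives are zero.
Hence ${0 \leq \varphi < 4}$, and ${(t,\by) \in \N}$.
By~\eqref{eq:beta}, the coefficient of $u_1$ vanishes only if ${v = 0}$ or ${\bn \cdot \be = 1/2}$.
In either case, ${v\,\nabla\varphi \cdot \be = v\|\nabla\varphi\|/2}$, and therefore:
\begin{equation}
    \dot{h}_0 \geq v\Big(\tfrac{1}{2}\|\nabla\varphi\| - \varepsilon\,\nabla\beta \cdot \be\Big) - \omega - \dot{\chi}.
\end{equation}
By~\eqref{eq:bounds}, the factor multiplying $v$ lies between $\|\nabla\varphi\|/4$ and $\|\nabla\varphi\|$.
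For ${t \geq t_*}$, we have ${v \geq v_0}$ and ${\dot{\chi} \leq 0}$, so ${\dot{h}_0 > 0}$.
For ${t \leq t_*}$, we have ${v \geq -R}$, so ${\dot{h}_0 \geq -c_0 + (c_0 + 1) > 0}$.
Thus ${\dot{h} > 0 \geq -\alpha(h)}$, as required.
\end{proof}

By Theorems~\ref{theo:complete} and~\ref{theo:bicycle}, the single integrator, the double integrator, and the bicycle with unconstrained inputs can be certified from exactly the same compact connected planar regions.

\section{CONCLUSION}
\label{sec:conclusion}

We proved that, for known obstacles, unconstrained inputs, and a compact connected initial region, activated backstepping in the plane certifies everything that a finite-dimensional closed loop without jumps can keep safe.
The same criterion governs the kinematic bicycle model, including starts from standstill.
In dimensions three and above, we showed that a valid CBF may exist even though no virtual controller does.
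Our construction gives no estimate of the control effort, and we did not treat input bounds, disconnected initial regions, or obstacles that are revealed online.

\end{document}
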